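# Qualitative Decentralized Planning at an Arbitrarily Low Average Communication Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative Dec-POMDPs (QDec-POMDPs) describe a team that must guarantee a goal while each member sees only its own observations. Planning is NEXP-hard, and it is undecidable when the goal must be maintained forever. We allow the team a little communication, by reliable broadcast without delay. We give an algorithm that takes any finite QDec-POMDP with horizon $T$ and any $\varepsilon>0$, and either correctly reports that no solution without communication exists, or returns a plan that guarantees the goal and sends at most $\varepsilon T$ bits. Neither the number of agents nor their sensors are restricted.

For a fixed domain, the running time is $2^{2^{O(1/\varepsilon)}}\operatorname{polylog}T$, and each agent needs a clock and $2^{O(1/\varepsilon)}$ memory states. Some domains require $2^{\Omega(1/\varepsilon)}$ states. Our bounds are non-elementary in the size of the domain. The guarantee also holds for goals that must be maintained forever. Up to an additive $\varepsilon$, it extends to the probability of maintaining a goal in an ordinary Dec-POMDP.

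## Introduction

A team that patrols a building or keeps a network running must coordinate for a very long time. If its members broadcast everything they see, it can be treated as one agent, whose belief state is a set of possible states. This takes a constant number of bits at every step. If they remain silent, each must reason about the histories that the others may have seen.

Brafman, Shani, and Zilberstein (2013) introduced QDec-POMDPs to study the silent case without probabilities. Adapting the proof of Bernstein et al. (2002), they showed that planning is NEXP-complete for horizons up to the number of states. They also identified an obstacle to better algorithms: replacing histories by sets of possible states appears to sacrifice completeness. Over an unbounded horizon, problems of this kind are undecidable (Peterson and Reif 1979; Pnueli and Rosner 1990). The known decidable cases restrict who knows what. They assume, for example, hierarchical information (Finkbeiner and Schewe 2005; Berwanger, Mathew, and van den Bogaard 2018), recurring common knowledge of the state (Berwanger and Mathew 2017), or links that permit repeated consensus (Bollig et al. 2026).

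Occasional communication is a natural compromise (Nair et al. 2004; Peled and Schewe 2011; Wu, Zilberstein, and Chen 2011). However, exchanging histories less often does not reduce the number of bits sent. Even computing the joint belief state can take linearly many bits, as when the state records whether two observation streams are equal. Moreover, the exact problem remains undecidable over a broad class of rate-limited channels (Coulombe and Lynch 2022).

In this paper we show that an algorithm can match every silent team, in every finite domain, at any positive average rate $\varepsilon$ of communication.

- For a horizon $T$, it either rules out silent solutions or finds a plan that sends at most $\varepsilon T$ bits. With the domain and $\varepsilon$ fixed, this takes time polylogarithmic in $T$ (Theorem 1).
- For a goal that must be maintained forever, it either rules out silent solutions or finds finite-state controllers of rate at most $\varepsilon$ (Theorem 2).
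- In a Dec-POMDP, it finds such controllers whose probability of maintaining the goal is at least the silent optimum minus $\varepsilon$ (Theorem 3). That optimum cannot itself be approximated by any algorithm (Theorem 5).

The agents in these plans announce what they intend to do in the next few steps. The length of this message does not depend on how long they have been silent. After it, they can discard their histories and start again from a common set of states.

The guarantee has limits. A returned plan is always correct, but it does not show that a silent solution exists. Messages come in bursts that must be delivered before the next action. The constants depend heavily on the domain, and on short horizons the algorithm is just exhaustive search.

We first define the model and then develop the announcement scheme. Next, we prove the three positive results. We end with lower bounds on memory, and show that the results fail for $\varepsilon=0$ and for recurring goals without deadlines.

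## Model Definition

We use the flat model of Brafman, Shani, and Zilberstein, with no bound on the horizon.

**Definition 1.** *A* domain *consists of agents $1,\dots,m$, a finite set $S$ of states, a goal set $G\subseteq S$, and finite sets $A_i$ of actions and $\Omega_i$ of observations for each agent. A joint action $\vec a$ in state $s$ leads to some state $s'\in\delta(s,\vec a)$ and some joint observation $\vec o\in\omega(\vec a,s')$. Both sets are nonempty, and agent $i$ sees only $o_i$. A* QDec-POMDP *is a domain together with a set $b_0\subseteq S$ of initial states and a horizon $T$.*

We say that *nature* makes the nondeterministic choices. A *policy tree* of depth $t$ assigns an action to each sequence of fewer than $t$ local observations. A *joint policy* $\vec q$ has one such tree per agent. Let $\operatorname{sol}(\vec q)$ be the set of states from which every run of $\vec q$ is in $G$ after $t$ steps. Then $\vec q$ *solves* a set $b$ if $b\subseteq\operatorname{sol}(\vec q)$. Define

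$$W_t=\{b\subseteq S : \text{some joint policy of depth } t \text{ solves } b\}.$$

The QDec-POMDP has a *silent solution* if $b_0\in W_T$.

**Definition 2.** *A* plan *gives each agent a set of memory states, one of them initial. At each step, an agent chooses an action from its memory state. It then broadcasts a binary string, possibly empty, chosen from its memory state and its new observation. Finally, it updates its memory using that observation and all the strings just broadcast. These rules may depend on the time. If they do not, the plan is* stationary. *The* cost *of a run is the total length of its messages.*

Messages do not affect the state. A plan is *silent* if all its messages are empty. Any finite-state channel that the agents already have can be written into the domain, in which case we count only additional communication. Throughout, $1/\varepsilon$ is a positive integer and logarithms are in base 2.

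In a *maintenance domain*, no transition leads from $S\setminus G$ into $G$. A plan *maintains* $G$ if all its runs from $b_0$ stay in $G$ forever. This covers avoiding dead ends and, with a counter in the state, meeting recurring deadlines.

**Example 1.** A *rewriting domain* is given by an alphabet $\Sigma$, finitely many length-preserving rewriting rules, and regular languages $X_0,X_1\subseteq\Sigma^*$. It has two agents and proceeds in rounds.

In a round, nature shows a word $x$ to agent 1 and a word $y$ to agent 2, one letter per step. Either $y=x$, or $y$ results from $x$ by one rule application. Nature then shows an end marker to both. At the next step each agent answers 0 or 1. The team fails if the answers differ, or if $x\in X_c$ and the answer is not $c$. Otherwise a new round begins.

A round with $n$ letters takes $n+2$ steps. The state holds the latest observations, the progress through one rule, and the states of automata for $X_0$ and $X_1$. Failure is absorbing and is the only state outside $G$.

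The *cancellation domain* has $\Sigma=\{a,b,c,\square\}$ and the rules $\square z\to z\square$ and $zz\to\square\square$ for $z\in\{a,b,c\}$. Rewriting always ends in an irreducible word. Such a word is a *reduced* word (one over $\{a,b,c\}$ with no equal neighbors) followed by blanks. Let $X_1=\square^*$, and let $X_0$ contain all other irreducible words.

The rules preserve the value of a word in the group $\langle a,b,c\mid a^2,b^2,c^2\rangle$, with $\square$ read as the identity. Distinct reduced words have distinct values. Hence the agents can maintain $G$ silently. Each keeps its reduced word on a stack, and answers 1 exactly when the stack is empty.

## Belief States and Announcements

In this section we show how a team can return to a common set of states at bounded cost, and how it can do so repeatedly.

### Announcing a Policy Tree

Writing down a joint policy of depth $K$ takes

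$$\ell(K)=\sum_{i=1}^m\lceil\log|A_i|\rceil\sum_{j<K}|\Omega_i|^j$$

bits, with each agent contributing its own tree.

**Lemma 1.** *Let $\vec q$ have depth $L$ and solve $b$, and let $K<L$. Execute $\vec q$ for $L-K$ steps from a state in $b$, and let $\vec r$ be the vector of subtrees that the agents reach. Then the current state lies in $\operatorname{sol}(\vec r)$, and $\operatorname{sol}(\vec r)\in W_K$.*

*Proof.* Appending any run of $\vec r$ from the current state to the run so far gives a complete run of $\vec q$ from $b$. This run ends in $G$. The second claim holds because $\vec r$ has depth $K$ and solves $\operatorname{sol}(\vec r)$. □

Pairs of a state and a remaining joint policy are a familiar representation of multi-agent beliefs (Hansen, Bernstein, and Zilberstein 2004; Brafman, Shani, and Zilberstein 2013). Wu, Zilberstein, and Chen (2011) merge histories that lead to the same policy. Here we make the remaining policy public. By Lemma 1, the set of states consistent with this announcement is solvable for $K$ steps without any private history.

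**Example 2.** In the cancellation domain, an agent with more than $K$ letters on its stack will answer 0 if the current round ends within $K$ steps. If both agents announce this, they can discard their stacks and answer 0 whenever the round ends. This is safe even if the word later cancels, since they agree and the word is not in $\square^*$. Neither could apply this rule silently, because the other's stack might be just below the threshold.

### Loops

After an announcement, only $K$ more steps are guaranteed. We need a horizon at which this guarantee renews itself.

**Definition 3.** *A* loop *is a pair of integers $0<K<L$ with $W_K\subseteq W_L$.*

Given a loop, fix for each $b\in W_L$ a joint policy $\vec q_b$ of depth $L$ that solves it. A *block* starts with all agents holding the same set $b\in W_L$, and proceeds as follows.

1. Execute $\vec q_b$ silently for $L-K$ steps.
2. Broadcast the remaining subtrees $\vec r$.
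3. Replace $b$ by $\operatorname{sol}(\vec r)$ and forget everything else.

The new set always belongs to $W_K\subseteq W_L$, so blocks can be repeated. By Lemma 1, if $b$ contains the true state at the start of a block, the new set contains the true state at its end. A block costs $\ell(K)$ bits. Agent $i$ stores only $b$ and a node of its tree, which takes at most $2^{|S|}L|\Omega_i|^L$ memory states.

We now show that there are loops whose blocks are much longer than their announcements. The argument uses the pigeonhole principle along rapidly growing scales, as in proofs of strong regularity lemmas (Alon et al. 2000). Let $N=2^{2^{|S|}}$ be the number of families of subsets of $S$.

**Lemma 2.** *Given a domain, $\varepsilon$, and integers $P\ge1$ and $c\ge0$, one can compute a loop $(K,L)$ such that $P$ divides $K$ and $L$, and*

$$\ell(K)+c\le\varepsilon(L-K).\tag{1}$$

*With the domain, $P$, and $c$ fixed, we have $K=O(1)$ and $L=O(1/\varepsilon)$, and the computation takes time $2^{2^{O(1/\varepsilon)}}$.*

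*Proof.* Compute $W_P,W_{2P},\dots$ by exhaustive search. Stop at the least $L$ for which some $K$ meets the requirements, and take the least such $K$.

To see that the search stops, put $K_0=P$. Let $K_{j+1}$ be the least multiple of $P$ greater than $K_j+(\ell(K_j)+c)/\varepsilon$. Two of the families $W_{K_0},\dots,W_{K_N}$ coincide, say $W_{K_i}=W_{K_j}$ with $i<j$. Then $(K_i,K_j)$ is a loop, and it satisfies (1) because $K_j\ge K_{i+1}$. Thus $L\le K_N$.

Now fix the domain, $P$, and $c$. Only finitely many families occur in $W_P,W_{2P},\dots$, so all of them have occurred by some horizon $K^*$. This horizon does not depend on $\varepsilon$. Let $L'$ be the least multiple of $P$ greater than $K^*+(\ell(K^*)+c)/\varepsilon$. Then $W_{L'}=W_{K'}$ for some positive multiple $K'\le K^*$ of $P$. Since $\ell$ is nondecreasing, $(K',L')$ satisfies (1). Hence $L\le L'=O(1/\varepsilon)$.

Replacing $K$ by the first occurrence of $W_K$ in the sequence preserves all the requirements, so $K\le K^*$. Finally, computing $W_t$ means checking $2^{2^{O(t)}}$ joint policies on $2^{O(t)}$ runs each. □

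The algorithm does not need to know $K^*$. The explicit bound $K_N$ is a tower of exponentials of height $O(N)$.

### Adjusting the Horizon

A QDec-POMDP requires the goal to hold at time exactly $T$. The team must therefore enter and leave the loop at suitable times. A bounded number of steps with shared observations suffices for both.

For $b\subseteq S$ and a family $F$ of subsets of $S$, define

$$b^{\vec a,\vec o}=\{s' : s'\in\delta(s,\vec a)\text{ for some }s\in b,\ \vec o\in\omega(\vec a,s')\},$$

$$\operatorname{Pre}(F)=\{b : \exists\vec a\ \forall\vec o\ \ b^{\vec a,\vec o}\in F\}.$$

Suppose the agents hold a common set in $\operatorname{Pre}^j(F)$ that contains the true state. For $j$ steps, let them take the witnessing joint actions and broadcast their observations. They then hold a common set in $F$ that contains the true state. Each such *shared step* costs $h=\sum_i\lceil\log|\Omega_i|\rceil$ bits.

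**Lemma 3.** *Let $P=N!$ and $t\ge0$. If $u-t\ge P$, $j\ge P$, and $j\equiv u-t\pmod P$, then $W_u\subseteq\operatorname{Pre}^j(W_t)$.*

*Proof.* If $\vec q$ solves $b$ and starts with $\vec a$, then for every $\vec o$, its subtrees after $\vec o$ solve $b^{\vec a,\vec o}$. Thus $W_{k+1}\subseteq\operatorname{Pre}(W_k)$ for all $k$. Since $\operatorname{Pre}$ is monotone, $W_u\subseteq\operatorname{Pre}^{u-t}(W_t)$.

The map $\operatorname{Pre}$ acts on a set of size $N$. Each orbit enters a cycle within $N$ steps, and the length of that cycle divides $P$. Hence $\operatorname{Pre}^{u-t}=\operatorname{Pre}^j$. □

## Complexity of Planning with Rare Messages

We can now prove the main result.

**Theorem 1.** *There is an algorithm that, given a QDec-POMDP with $T$ in binary and given $\varepsilon$, does one of the following:*

- *it correctly reports that there is no silent solution; or*
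- *it returns a plan all of whose runs are in $G$ at time $T$ and cost at most $\varepsilon T$.*

*The times and lengths of all messages are fixed in advance. For a fixed domain, each message has length $O(1)$, each agent has $2^{O(1/\varepsilon)}$ memory states in addition to the clock, and the algorithm runs in time $2^{2^{O(1/\varepsilon)}}\operatorname{polylog}T$.*

*Proof.* Apply Lemma 2 with $P=N!$ and $c=3Ph$. Let $(K,L)$ be the resulting loop, and put $p=L-K$. If $T<L+P$, decide whether $b_0\in W_T$ by exhaustive search, and return a silent solution if there is one.

Otherwise, let $j=P+(T\bmod P)$. By Lemma 3, $W_T\subseteq\operatorname{Pre}^j(W_L)$. So if $b_0\notin\operatorname{Pre}^j(W_L)$, we report that there is no silent solution. In the remaining case we return a plan with three phases.

**Entry Phase.** Take $j$ shared steps to reach a common set in $W_L$ that contains the true state. The remaining time $R=T-j$ is a multiple of $P$. Also $R\ge L$, because $T-L\ge P$ and $j$ is the least integer that is at least $P$ and congruent to $T-L$ modulo $P$.

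**Loop Phase.** While the remaining time $R$ exceeds $L$, execute a block. Each block reduces $R$ by $p$ and leaves $R>K$. At the end, $R$ is a multiple of $P$ with $P\le R\le L$. The agents still hold a common set in $W_L$ that contains the true state.

**Exit Phase.** Lemma 3 with $u=L$ and $t=R-P$ gives $W_L\subseteq\operatorname{Pre}^P(W_{R-P})$. Take $P$ shared steps to reach a common set in $W_{R-P}$. Then execute a joint policy of depth $R-P$ that solves this set.

Every run is in $G$ at time $T$. There are at most $3P$ shared steps and at most $T/p$ blocks. Since $T\ge p$, inequality (1) bounds the cost by

$$c+\frac Tp\,\ell(K)\le\frac Tp\bigl(c+\ell(K)\bigr)\le\varepsilon T.$$

The phase lengths depend only on $T,P,K,L$, and are found by integer division. For a fixed domain, every tree used has depth $O(1/\varepsilon)$. Every nonempty message is one observation or one tree of depth $K=O(1)$. The stated bounds follow. □

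Taking $1/\varepsilon$ to be a sufficiently small multiple of $\log\log T$, rounded up, gives the following.

**Corollary 1.** *For each fixed domain, one can in time polynomial in $T$ either rule out silent solutions or find a plan that guarantees the goal with $O(T/\log\log T)$ bits.*

The same blocks handle an infinite horizon, where exact planning is undecidable.

**Theorem 2.** *There is an algorithm that, given a maintenance domain, $b_0$, and $\varepsilon$, either correctly reports that no silent plan maintains $G$, or returns a stationary finite-memory plan that maintains $G$ and sends at most $\varepsilon t$ bits in its first $t$ steps, for all $t$. For a fixed domain, messages have length $O(1)$ and each agent has $2^{O(1/\varepsilon)}$ memory states.*

*Proof.* Apply Lemma 2 with $P=1$ and $c=0$. The first $L$ steps of a silent plan that maintains $G$ form a joint policy that solves $b_0$. So if $b_0\notin W_L$, no such plan exists.

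Otherwise, repeat blocks forever, starting from $b_0$. At the start of each block, the true state lies in a member of $W_L$. In a maintenance domain such sets are contained in $G$. A run that leaves $G$ cannot return, so no run leaves it.

By (1), the first $t$ steps cost $\lfloor t/(L-K)\rfloor\,\ell(K)\le\varepsilon t$. No clock is needed, since an agent's tree node determines its position in the block. □

The silent plans matched here may use unbounded memory, and need not be computable.

## From Qualitative to Quantitative Models

Brafman, Shani, and Zilberstein suggested using qualitative solutions to guide quantitative planning. For maintenance goals, this can be done with a guarantee.

Equip a maintenance domain with a rational initial distribution and rational probabilities $\Pr(s',\vec o\mid s,\vec a)$. These are positive exactly on the outcomes allowed by $\delta$ and $\omega$. We call the result a *maintenance Dec-POMDP*. The *value* of a plan is its probability of staying in $G$ forever. Let $v^*$ be the supremum of the values of silent plans.

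**Theorem 3.** *Given a maintenance Dec-POMDP and $\varepsilon$, one can compute a stationary finite-memory plan of value at least $v^*-\varepsilon$. On every run and for all $t$, it sends at most $\varepsilon t$ bits in its first $t$ steps.*

*Proof.* Take the loop $(K,L)$ from the proof of Theorem 2. Let $\lambda$ be the least positive one-step probability, and put $n=\lceil 1/(\varepsilon\lambda^K)\rceil$. By exhaustive search, find a joint policy $\vec q$ of depth $(L+n)K$ that maximizes the probability of ending in $G$. This probability is at least $v^*$.

Let $s_j$ be the state at time $jK$ under $\vec q$. For $L\le j<L+n$, let $\vec r_j$ consist of the first $K$ levels of the agents' subtrees at that time. Let $E_j$ be the event that $s_j\in G\setminus\operatorname{sol}(\vec r_j)$.

After any history in $E_j$, some continuation of $K$ steps leaves $G$, and it has conditional probability at least $\lambda^K$. The events "$s_j\in G$ and $s_{j+1}\notin G$" are disjoint, so

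$$\lambda^K\sum_{j=L}^{L+n-1}\Pr(E_j)\le1.$$

We can therefore compute a $j$ with $\Pr(E_j)\le\varepsilon$. Since $\Pr(s_j\in G)\ge v^*$, we get $\Pr(s_j\in\operatorname{sol}(\vec r_j))\ge v^*-\varepsilon$.

The plan executes $\vec q$ until time $jK$, broadcasts $\vec r_j$, and repeats blocks from the set $\operatorname{sol}(\vec r_j)\in W_K\subseteq W_L$. Whenever $s_j$ is in this set, the whole run stays in $G$. On every run, the first announcement comes at time $jK\ge L$, and later ones are $L-K$ steps apart. The cost bound follows from (1). □

## Lower Bounds

The first two lower bounds use rewriting domains. Propagating an answer along indistinguishable inputs is the mechanism of consensus games (Berwanger and van den Bogaard 2015). Yin (2026) uses it to reduce the word problem to a decentralized decision problem. We repeat such a test in rounds to force messages.

**Lemma 4.** *In a rewriting domain, fix a plan and a run up to the start of a round. Suppose that every continuation by a round with $n$ letters avoids failure and has only empty messages. Then agent 1's answer is a function $f$ on $\Sigma^n$ that is unchanged by rule applications and equals $c$ on $X_c\cap\Sigma^n$.*

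*Proof.* With all messages empty, each agent's answer is a function $f_i$ of its own word. Rounds with $y=x$ give $f_1=f_2$ and the values on $X_0$ and $X_1$. Rounds in which $x$ rewrites to $y$ give $f_1(x)=f_2(y)=f_1(y)$. □

### Memory

**Theorem 4.** *The cancellation domain has a silent solution for every $T$. Every plan for it that guarantees $G$ at time $T$, with at most $M$ memory states per agent and a clock, has a run of cost at least $\lfloor T/(2\log M+4)\rfloor$. In particular, if $T\ge1/\varepsilon$, a cost bound of $\varepsilon T$ requires $M\ge2^{1/(4\varepsilon)-2}$.*

*Proof.* Example 1 gives the silent solution. Put $k=\lfloor\log M\rfloor+1$, and consider the start of a round with at least $2k+2$ steps remaining. Suppose no round with $2k$ letters causes a nonempty message. Every word rewrites to an irreducible one, so by Lemma 4, $f(x)=1$ exactly when $x$ represents the identity.

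There are $3\cdot2^{k-1}>M$ reduced words of length $k$. Two of them, $w\ne w'$, leave agent 1 in the same memory state. It therefore gives the same answer on $ww^R$ and $w'w^R$, where $w^R$ is the reversal of $w$. But only the first represents the identity, a contradiction.

Nature can thus force at least one bit in every $2k+2\le2\log M+4$ steps. For the last claim, $T/(2\log M+4)\le\varepsilon T+1\le2\varepsilon T$. □

Hence $2^{\Theta(1/\varepsilon)}$ is the worst-case memory requirement for a fixed domain. Theorem 4 also confirms the suspected incompleteness of sets of possible states for silent teams. A silent plan here needs at least $2^{T/2-2}$ memory states, so no fixed finite summary of histories suffices.

### Zero Rate

**Theorem 5.** *No algorithm distinguishes the following two cases for two-agent maintenance domains with a given $b_0$:*

1. *a silent plan maintains $G$;*
2. *for some $\varepsilon>0$, every plan that maintains $G$ has a run that sends at least $\lfloor\varepsilon t\rfloor$ bits in its first $t$ steps, for all $t$.*

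*Likewise, no algorithm distinguishes $v^*=1$ from $v^*=0$ for two-agent maintenance Dec-POMDPs.*

*Proof.* It is undecidable whether two words $u,v$ are equal in a given finitely presented monoid (Post 1947). Build a rewriting domain on the generators and a blank $\square$. A rule either swaps a blank with a neighboring letter, or replaces one side of a defining relation by the other, with the shorter side padded by blanks. Put $X_1=u\square^*$ and $X_0=v\square^*$. For the quantitative version, choose uniformly among the possible outcomes of each step.

If $u\ne v$ in the monoid, each agent answers 1 exactly when its word, without blanks, equals $u$ in the monoid. This maintains $G$ silently, and $v^*=1$.

If $u=v$ in the monoid, then for some $n$ the rules connect $u\square^{n-|u|}$ to $v\square^{n-|v|}$. No function as in Lemma 4 exists for this $n$. So from the start of any round, some round with $n$ letters causes a message or a failure. This gives case 2 with $\varepsilon=1/(n+2)$.

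Under a silent plan, each round then fails with conditional probability at least $\lambda^{n+2}$, where $\lambda$ is the least positive one-step probability. Rounds end almost surely, so $v^*=0$. □

### Goals without Deadlines

Theorem 2 does not extend to goals that must merely be visited infinitely often. The proof uses the standard fooling argument for equality (Kushilevitz and Nisan 1997).

**Theorem 6.** *There is a two-agent domain in which a silent plan visits $G$ infinitely often on every run, but every finite-memory plan that does so has a run that sends more than $t/40$ bits in its first $t$ steps, for infinitely many $t$.*

*Proof.* The domain alternates between two phases. In an *input phase*, whose states form $G$, nature shows each agent one bit per step. The state records whether the two strings are equal. Nature may end this phase with a marker shown to both.

In the *reply phase*, nothing is observed and each agent plays 0, 1, or *stop*. The agents must stop together, and their replies must be equal exactly when their inputs were. A new input phase then begins. Any violation leads to an absorbing state outside $G$. Silent agents succeed by repeating their inputs.

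Take a successful plan with at most $M$ memory states per agent, and a run up to the start of an input phase at time $t_0$. Let $n\ge t_0$ be a large multiple of 20. The number of message transcripts of $n$ steps that contain at most $n/20$ bits is at most

$$\sum_{r\le n/20}\binom{2n+r}{r}2^r\le n(82e)^{n/20}\le n\,2^{0.4n}<2^n/M.$$

Suppose that every input pair $(x,x)$ of length $n$ costs at most $n/20$ bits. Then two words $x\ne x'$ give the same transcript and leave agent 2 in the same memory state. By induction on the steps, the pair $(x,x')$ gives that transcript too. It therefore leaves both agents in the same memory states as $(x,x)$ does. Their replies are the same in the two cases, so the plan cannot succeed in both.

Nature can thus force more than $n/20$ bits by time $t_0+n\le2n$. It then ends the phase and repeats this in the next input phase. □

## Conclusion

We showed that, in any finite QDec-POMDP, a goal that a silent team can guarantee at a given time or maintain forever can be guaranteed by an algorithmically constructed plan of any positive average communication rate. Given immediate broadcast, the agents need only a common set of states, a bounded policy tree and, for a given horizon, a clock. For a fixed domain, the worst-case price of rate $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$ memory states.

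Two questions remain open. Our bound on the length of a loop is a tower in the size of the domain, and we do not know whether an elementary algorithm exists. We also do not know whether bursts can be avoided, so that a channel carrying one bit every $1/\varepsilon$ steps would suffice.
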